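# CONVEX CLOSURE FOR SYMMETRIC TEAMS UNDER ARBITRARILY CORRELATED SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized teams often run one rule at every agent, although agent-specific rules can have higher value. A recent convex-closure theorem shows that sharing loses nothing when the state is binary, signals are conditionally independent noisy copies of it, and utility is convex in the number of correct agents. With more labels and correlated signals, neither independence nor supermodularity is available. We treat this setting by rounding an arbitrary heterogeneous profile to a single rule. For every team size $n$ above an absolute constant, convex closure holds under all exchangeable signal laws on $q$ labels if and only if $q\le n$. For $q\le3$ the same threshold holds at every team size. In these cases convexity is also necessary among monotone utilities. For any number of labels, the loss from sharing is at most $\exp(-n^{\Omega(1)})$ times the total curvature of the utility. We also solve the original binary model exactly for every quorum utility.

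## 1 INTRODUCTION

Parameter sharing reduces the design of a team to the design of one local rule. Symmetry of the problem does not by itself justify this reduction, since interchangeable agents may benefit from different roles. We ask when the best shared rule is exactly optimal among all decentralized policies.

The closest answer is Theorem 1 of Anonymous (2027). There, $n$ agents observe a uniform bit through independent binary symmetric channels of accuracy $p\ge1/2$. The team receives $g(k)$ when $k$ agents guess correctly. For nondecreasing discrete convex $g$, the heterogeneous optimum is

$$\max\{B_g(p),C_g\},\qquad B_g(p)=\mathbb E\,g(\mathrm{Bin}(n,p)),\qquad C_g=\tfrac12\{g(0)+g(n)\}.\tag{1}$$

Thus either everyone follows the signal or everyone adopts one convention.

Classical tools extend the optimality of sharing in two separate directions. Lattice arguments allow correlation when there are two labels, and rearrangement inequalities allow many labels when signals are conditionally independent. Neither allows both, and in that generality the conclusion can be false.

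We locate the point at which it becomes false. Our tool is a random rounding that turns the labels proposed by the heterogeneous rules into one shared answer. It uses neither the utility nor the signal law. The paper has three main results.

1. Under arbitrary exchangeable signals, convex closure holds exactly when there are no more labels than agents, and it then characterizes convexity among monotone utilities. We prove this for all sufficiently large teams, and for all teams with at most three labels.
2. For any number of labels, the advantage of heterogeneity is stretched-exponentially small in the team size, uniformly over signal laws.
3. In the binary independent model, formula (1) also holds for every quorum above one half, although these utilities are nonconvex apart from unanimity.

## 2 RELATED WORK

**Symmetric stochastic teams.** Identical detection rules can be asymptotically optimal while failing at finite size (Tsitsiklis, 1988; Cherikh & Kantor, 1992). De Finetti arguments give symmetric optima in infinite-population limits (Sanjari et al., 2023), recently also with several agent types (Braun et al., 2026). Our question concerns exact optimality in a finite team, with no restriction on the size of the signal alphabet.

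**Supermodularity and simultaneous guessing.** With two labels, a convex count utility is supermodular in the actions. Optimality of sharing then follows from lattice theory (Topkis, 1978; Amir et al., 2008), and we do not claim that case as new. Farhadi & Chli (2026) obtain all-or-none optima in a related binary-action information design problem. The all-match utility gives the classical local simultaneous state discrimination game. For that game, Escolà-Farràs et al. (2022, Theorem 3.1) prove optimality of symmetric strategies for two players with a uniform state and conditionally i.i.d. inputs. We know of no earlier closure theorem that allows both three or more labels and arbitrary exchangeable correlation.

**Correlated rounding.** Marginal-preserving rounding with common randomness is used by Kleinberg & Tardos (2002). We build on its exponential-clock version (Ge et al., 2011; Buchbinder et al., 2018). Improving all instances with one random operation is the idea behind fractional polymorphisms (Thapper & Živný, 2016). Our additions are a separate treatment of nearly unanimous inputs and two rare corrections that make the comparison exact.

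**Convex order.** Hoeffding (1963) compared sampling with and without replacement in convex order. We compare a permutation statistic of an arbitrary zero-one matrix with a rounding. The proof uses the known comparison between associated and independent sums (Denuit et al., 2001), and common-factor comparisons of the kind studied by Meyer & Strulovici (2013).

## 3 PROBLEM SETUP

Let $n,q\ge2$. The state $Z$ takes one of $q$ labels, with any prior. Agent $i$ observes $X_i$ in a finite set $\mathcal X$. The law is *exchangeable* if permuting $X_1,\dots,X_n$ preserves the law of $(Z,X_1,\dots,X_n)$. A profile $d$ consists of rules $d_i$ from signals to labels, and its value is

$$J(d)=\mathbb E\,g\Big(\sum_{i=1}^n\mathbf 1\{d_i(X_i)=Z\}\Big).$$

Let $J^*_{\rm dec}$ be the maximum over all profiles, and $J^*_{\rm shared}$ the maximum subject to $d_1=\dots=d_n$. Randomized profiles are mixtures of deterministic ones and cannot exceed $J^*_{\rm dec}$. Write $\Delta g(k)=g(k+1)-g(k)$. The utility is *discrete convex* if $\Delta^2g\ge0$.

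**Definition 1** (Closure). *A utility is closed at $(n,q)$ if $J^*_{\rm dec}=J^*_{\rm shared}$ for every finite $\mathcal X$ and every exchangeable law.*

Convexity alone does not imply closure.

**Proposition 1** (More labels than agents). *If $q>n$, there is an exchangeable law for which the convex utility $g(k)=\mathbf 1\{k=n\}$ has $J^*_{\rm dec}-J^*_{\rm shared}\ge1/(n+1)!$.*

This obstruction requires correlation. For convex $g$, the expected utility $F(r_1,\dots,r_n)$ of independent successes with probabilities $r_i$ is symmetric and supermodular. The inequality of Lorentz (1953) says that comonotone coupling maximizes a supermodular expectation. Applied to a random permutation of the $r_i$, it gives $F(r)\le n^{-1}\sum_iF(r_i,\dots,r_i)$. Hence, under conditionally i.i.d. signals, copying a random agent's rule loses nothing.

## 4 METHOD

We first state the threshold and the rounding theorem behind it. We then treat unrestricted label sets and quorum utilities. Appendix A contains the full proofs.

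### 4.1 EXACT CLOSURE THRESHOLD

**Theorem 1** (Exchangeable convex closure). *There is an absolute constant $n_0$ such that the following hold whenever $n\ge n_0$ or $q\le3$.*

1. *All discrete convex utilities are closed at $(n,q)$ if and only if $q\le n$.*
2. *If $q\le n$, a nondecreasing utility is closed at $(n,q)$ if and only if it is discrete convex.*

*Sketch.* Given the state and the unordered signals, exchangeability assigns signals to rules by a uniform permutation. Theorem 2 replaces this assignment by one random shared rule and increases the number of correct agents in convex order. Conversely, a correlated signal law can isolate any negative second difference of $g$ and reward two agents for disagreeing.

To recover (1), take a binary state and binary signals, and let $g$ be nondecreasing and convex. Put $N=\sum_i\mathbf 1\{X_i=Z\}$, and let $\pi$ be the larger prior probability. Enumerating the four shared rules gives

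$$J^*_{\rm dec}=\max\{\mathbb Eg(N),\ \mathbb Eg(n-N),\ \pi g(n)+(1-\pi)g(0)\}$$

under every exchangeable law.

### 4.2 DOMINATING ROUNDINGS

A *count vector of order $b$* assigns nonnegative integers $m_y$ with sum $b$ to the labels. It records the answers of $b$ rules to one signal.

**Definition 2** (Dominating rounding). *A rounding of order $b$ is a random map $\Phi$ from count vectors to labels with $\Pr(\Phi(m)=y)=m_y/b$. A test consists of a label $z$, count vectors $m^1,\dots,m^b$, and a zero-one $b\times b$ matrix $M$ whose row $k$ sums to $m^k_z$. For a uniform permutation $\sigma$, put*

$$K=\sum_kM_{k,\sigma(k)},\qquad K_\Phi=\sum_k\mathbf 1\{\Phi(m^k)=z\}.$$

*The rounding is dominating if, for every test and every integer $t$,*

$$\mathbb E(K-t)_+\le\mathbb E(K_\Phi-t)_+.\tag{2}$$

The two counts have equal means, and on $\{0,\dots,b\}$,

$$g(k)=g(0)+k\Delta g(0)+\sum_{t=1}^{b-1}\Delta^2g(t-1)(k-t)_+.\tag{3}$$

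Thus (2) gives $\mathbb Eg(K)\le\mathbb Eg(K_\Phi)$ for every convex $g$.

**Theorem 2** (Existence). *A dominating rounding of order $b$ on $b$ labels exists for $b\in\{2,3\}$ and for every $b\ge n_0$.*

*Sketch.* Modified exponential clocks create more positive dependence than a random permutation does, up to a very small additive error. Two rare corrections remove this error. One makes a random label win wherever it can, and the other makes it lose wherever it can. Both must respect a constraint forced by the equality cases of (2), and this is where the number of labels matters.

### 4.3 UNRESTRICTED LABEL SETS

**Theorem 3** (Uniform approximate closure). *There are absolute constants $c,C>0$ such that, for all $n$ and $q$, all exchangeable laws, and all discrete convex $g$,*

$$J^*_{\rm dec}-J^*_{\rm shared}\le Ce^{-cn^{1/100}}\{\Delta g(n-1)-\Delta g(0)\}.$$

*Sketch.* Without the corrections, the clock construction works for any number of labels.

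### 4.4 QUORUM UTILITIES

The necessity statement in Theorem 1 quantifies over all signal laws. In the binary independent model, formula (1) extends beyond convexity. Anonymous (2027) noted that role splitting attains value one at a half quorum. The next theorem shows that it stops helping immediately above one half.

**Theorem 4** (Heterogeneous quorum phases). *In the model of (1), let $g(k)=\mathbf 1\{k\ge\ell\}$ with $1\le\ell\le n$. Then $J^*_{\rm dec}=1$ if $\ell\le n/2$, and $J^*_{\rm dec}=\max\{B_g(p),1/2\}$ if $\ell>n/2$.*

*Sketch.* As agents join one convention, the failure probability first rises and then falls. Balanced pairs of opposite conventions do not help.

## 5 CONCLUSION

In a large team with convex utility, arbitrary exchangeable correlation gives no advantage to individual roles unless labels outnumber agents. Beyond that threshold roles can help, but only by a stretched-exponentially small amount.

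## A THEOREM PROOFS

### A.1 Proof of Proposition 1

Let $Z$ be uniform on $\{0,\dots,n\}$, and give any further labels prior zero. If $Z=0$, the signals are a uniform permutation of $1,\dots,n$. If $Z=k\ge1$, one uniformly chosen agent sees $0$ and all others see $k$.

A shared rule $d$ can win in state $k\ge1$ only if $d(0)=d(k)=k$. It can win in state $0$ only if $d(k)=0$ for all $k\ge1$. These $n+1$ conditions are mutually exclusive, so $J^*_{\rm shared}\le1/(n+1)$.

Now let $d_i$ be the transposition of $0$ and $i$. In state $k\ge1$ the team wins when agent $k$ sees $0$, which has probability $1/n$. In state $0$ it wins when each agent $i$ sees $i$, which has probability $1/n!$. The value is therefore at least $(1+1/n!)/(n+1)$. ∎

### A.2 Proof of Theorem 1 from Theorem 2

**Sufficiency.** Let $g$ be convex and $q\le n$. Take $b=q$ if $q\le3$, and $b=n$ otherwise. Theorem 2 gives a dominating rounding $\Phi$ of order $b$. It applies to $q\le b$ labels because a label of count zero is never output.

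Fix a profile and a set $I$ of $b$ agents. Put $m_y(x)=|\{i\in I:d_i(x)=y\}|$, and replace every rule in $I$ by $x\mapsto\Phi(m(x))$.

By exchangeability, the original value is unchanged if the rules in $I$ are first permuted uniformly at random. Condition on $Z=z$ and on all signals. The number of correct agents in $I$ is then $K$ before the replacement and $K_\Phi$ after it, for the test

$$m^k=m(X_k),\qquad M_{ki}=\mathbf 1\{d_i(X_k)=z\}\qquad(k,i\in I).\tag{4}$$

The other agents add a constant to the count. By (2) and (3), the expected value does not decrease.

Among optimal profiles, choose one maximizing $\sum_{x,y}N_y(x)^2$, where $N_y(x)=|\{i\le n:d_i(x)=y\}|$. Suppose it is not shared, and let $I$ contain two agents with different rules. Almost every outcome of the replacement is again optimal. Each $N_y(x)$ keeps its mean, and at least one has positive variance. The sum of squares therefore increases in expectation, a contradiction.

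Together with Proposition 1, this proves part 1 and sufficiency in part 2.

**Necessity.** Let $g$ be nondecreasing with $g(j+1)>\bar g:=\{g(j)+g(j+2)\}/2$ for some $j$. Let $Z$ be uniform on $\{0,1\}$. With probability $3/4$, everyone sees $Z$. Otherwise, in a uniformly random arrangement, $j$ agents see $Z$, another $n-j-2$ see $1-Z$, and two see $*$.

A shared rule with $d(0)\ne0$ or $d(1)\ne1$ has value at most $\frac58g(n)+\frac38g(0)$. Every other shared rule has value at most $\frac34g(n)+\frac14\bar g$, which is the larger bound.

Now let all agents follow the signals $0$ and $1$. On $*$, let agent 1 answer $0$ and all others answer $1$. When two stars occur, the expected utility is $g(j+1)$ if agent 1 receives one and $\bar g$ otherwise. This profile beats every shared rule. ∎

### A.3 Proof of Theorem 2: preliminaries and small orders

Say that a row *succeeds* when its indicator equals one. A constant row contributes the same constant to $K$ and $K_\Phi$, so we delete such rows and shift $t$. If $R$ rows remain, only $1\le t\le R-1$ needs checking. Because the means agree, we may replace $(\cdot-t)_+$ by $(t-\cdot)_+$ in any additive comparison.

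Let $m$ be a count vector of order $b$ on $b$ labels, with support size $s$. Draw one uniform label $\alpha$, common to all count vectors, and define two roundings.

- If $m_\alpha>0$, the *winner rounding* outputs $\alpha$. The *loser rounding* outputs a uniform other label in the support, or $\alpha$ if there is none.
- If $m_\alpha=0$, both output $y$ with probability $(m_y-1)_+/(b-s)$.

Under either rounding, a label $y$ in the support has probability $1/b+(m_y-1)/b$, as required. When $\alpha=z$, all remaining rows succeed under the winner rounding and all fail under the loser rounding.

For $b\ge3$, both roundings satisfy

$$m_z=1,\quad m'_z=b-1,\quad\Phi(m)=z\quad\Longrightarrow\quad\Phi(m')=z.\tag{5}$$

Indeed, the winner rounding maps such an $m$ to $z$ only if $\alpha=z$. The loser rounding maps such an $m'$ away from $z$ only if $\alpha=z$.

**Order two.** Use the winner rounding. Two nonconstant rows both succeed with probability $1/2$, the largest value their marginals allow.

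**Order three.** Mix the two roundings equally. Since $R\in\{2,3\}$, it suffices to compare the probabilities that all rows succeed and that all rows fail. For joint success we have the following bounds.

| Rows of sum one | Permutation, at most | Rounding, at least | Reason for the rounding bound |
|---|---|---|---|
| none | $1/2$ | $1/2$ | winner with $\alpha=z$, or loser with $\alpha\ne z$ |
| one | $1/3$ | $1/3$ | property (5) |
| two or more | $1/6$ | $1/6$ | winner with $\alpha=z$ |

The middle permutation bound is a marginal probability. The other two hold because two distinct rows are sent into column sets $A$ and $B$ with probability

$$\frac{|A||B|-|A\cap B|}{b(b-1)}.\tag{6}$$

For joint failure, the same table applies with rows of sum two, with winner and loser exchanged, and with the contrapositive of (5).

### A.4 Proof of Theorem 2: large orders

Write $n$ for the order, assumed larger than an absolute constant, and put

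$$L=n^{1/100},\qquad\Lambda=e^{15},\qquad\varepsilon=L^5/n=L^{-95}.$$

All implied constants are absolute. *Negligible* means $O(e^{-cL})$ for an absolute $c>0$.

Let $a_k$ be the mean of row $k$, and put $v_k=\min(a_k,1-a_k)$. Call the row *low* if $a_k\le1/L$, *high* if $a_k\ge1-1/L$, and *middle* otherwise.

We compare both sides of (2) with a reference count $K^\circ$. Choose tilts $\gamma_k\in[0,v_k/2]$ for the middle rows. Given a uniform $U\in[0,1]$, let $K^\circ$ count independent successes with probabilities

$$p_k^\circ(U)=\begin{cases}\Lambda v_k\mathbf 1\{U<1/\Lambda\}&\text{for low rows},\\ a_k+\gamma_k\operatorname{sgn}(1/2-U)&\text{for middle rows},\\ 1-\Lambda v_k\mathbf 1\{U>1-1/\Lambda\}&\text{for high rows}.\end{cases}$$

Each row keeps its mean. A low success and a high failure never occur together.

**Lemma 1** (Clock rounding). *For any number of labels, there is a rounding $\Psi$ of order $n$ such that, for every test, threshold, and choice of tilts,*

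$$\mathbb E(K_\Psi-t)_+\ge\mathbb E(K^\circ-t)_+-O(e^{-cL}).$$

*On $n$ labels, $\Psi$ can also be chosen to satisfy (5).*

*Proof.* Give the labels independent standard exponential clocks $\xi_y$, and put $U_y=1-e^{-\xi_y}$. Call $y$ *dominant* in $m$ if $m_y/n\ge1-1/L$.

- If no label is dominant, output the minimizer of $\xi_y/m_y$.
- If $y$ is dominant, select at most one challenger, choosing $w\ne y$ with probability $\Lambda^2m_w/n$. Make these choices independently across count vectors. Output the challenger $w$ if $U_w<1/\Lambda$ and $U_y>1-1/\Lambda$. In all other cases output $y$.

The challenger probabilities sum to at most $\Lambda^2/L\le1/2$. Both cases have the required marginals.

Let $p_k(u)$ be the success probability of row $k$ given $U_z=u$. If $m^k$ has a dominant label, then $p_k=p_k^\circ$. Otherwise the row is low or middle, and $p_k(u)=(1-u)^{1/a_k-1}$.

*Removing conditional dependence.* Put $\phi=(\cdot-t)_+$ and condition on $U_z$. Given all clocks, outputs at distinct count vectors are independent. Each equals $z$ with a probability that is nondecreasing in $(\xi_y)_{y\ne z}$. The row indicators can therefore be realized as nondecreasing functions of independent variables. Such variables are associated, meaning that any two nondecreasing functions of them have nonnegative covariance (Esary et al., 1967).

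Let $I$ be one indicator and $Y$ the sum of the others. Replacing $I$ by an independent copy lowers the expectation of $\phi$ by $\operatorname{Cov}(I,\Delta\phi(Y))\ge0$, and it preserves association. For a lower bound we may thus take the rows to be independent given $U_z$.

*Replacing $p_k$ by $p^\circ_k$.* We change one row at a time, keeping all the functions nonincreasing. The expectation of $\phi$ is a constant plus $\int_0^1p_k(u)H(u)\,du$, where $H(u)=\mathbb E[\Delta\phi(Y)\mid U_z=u]$ is nonincreasing and lies in $[0,1]$. By integration by parts, the expectation cannot increase if we preserve $\int_0^1p_k$ and decrease every partial integral $\int_0^up_k$.

For a middle row, $\int_0^u(p_k-a_k)$ is concave in $u$ and vanishes at both endpoints. At $u=1/2$ it equals

$$\tfrac12a_k(1-2^{1-1/a_k})\ge v_k/4,$$

where we used $1-2^{-x}\ge\min(x,1)/2$. The corresponding function for $p_k^\circ$ is a tent of height $\gamma_k/2\le v_k/4$. So the replacement is allowed.

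For a low row, the mass of $p_k$ beyond $1/\Lambda$ is $a_k(1-1/\Lambda)^{1/a_k}\le e^{-L/\Lambda}$. Delete this mass, flatten the function on $[0,1/\Lambda]$, and raise it there to $\Lambda a_k$. Only the last step can increase the expectation, and by at most $e^{-L/\Lambda}$. Summing over rows proves the inequality.

*Enforcing (5).* With $n$ labels, the event $\Omega=\{\sum_y\xi_y\le2n\}$ fails with probability at most $(2/e)^n$. Allow a challenger to win only on $\Omega$, and divide its selection probability by

$$\Pr(\Omega\mid U_w<1/\Lambda,\ U_y>1-1/\Lambda)=1-O((2/e)^n).$$

The marginals remain exact. Under the natural coupling, each output changes with probability $O((2/e)^n)$, so the inequality persists.

Suppose $m'_z=n-1$ and $\Psi(m')\ne z$. Then $\Omega$ holds and $\xi_z>\log\Lambda>2$, so $z$ cannot win as a challenger. If $z$ won the clock race in a vector with $m_z=1$, we would have $\sum_y\xi_y\ge\sum_ym_y\xi_z>2n$, contradicting $\Omega$. This proves (5). ∎

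The next lemma controls low successes and high failures.

**Lemma 2** (Rare counts). *Let $v_k\le1/L$ and $s=\sum_kv_k<L$. Let $S$ be a sum of indicators with $\mathbb ES=(1+O(\varepsilon))s$. Suppose that the indicators in any index set $A$ all equal one with probability at most $\prod_{k\in A}3v_k$. Let $S^*$ be a sum of independent $\mathrm{Bernoulli}(\Lambda v_k)$ variables, and put $u_j=\mathbb E(S^*-j)_+/\Lambda$. Then, for every integer $j\ge1$,*

$$\mathbb E(S-j)_+\le(1-L^{-2})u_j.$$

*Proof.* First let $j\le\Lambda s/6$, and put $h=\max(j,9s)$. We have $\min(S,h)\ge S-S^2/(4h)$ and $\mathbb ES^2\le\mathbb ES+9s^2$. Hence $\mathbb E\min(S,h)\ge\frac34\mathbb ES-\frac14s\ge s/3$, and

$$\mathbb E\min(S,j)\ge\frac jh\cdot\frac s3=\min(s/3,j/27)=:\rho\ge\frac s{27L}.$$

On the other hand, $u_j\ge s-j/\Lambda\ge s-\rho/2$. Therefore

$$u_j-\mathbb E(S-j)_+\ge\rho/2-O(\varepsilon s)\ge s/L^2\ge u_j/L^2.$$

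Now let $j>\Lambda s/6$, and let $Q$ be the elementary symmetric polynomial of degree $j+1$ in the $v_k$. Then

$$\mathbb E(S-j)_+\le\mathbb E\binom S{j+1}\le3^{j+1}Q.$$

Since $1-\Lambda v_k\ge e^{-2\Lambda v_k}$,

$$u_j\ge\Pr(S^*=j+1)/\Lambda\ge\Lambda^je^{-2\Lambda s}Q\ge e^{3j}Q\ge2\cdot3^{j+1}Q.\qquad∎$$

Call $(M,t)$ *exceptional* if there are no middle rows and $t$ is the number of high rows.

**Lemma 3** (Comparison with slack). *If $(M,t)$ is not exceptional, there are tilts and a choice $\phi\in\{(\cdot-t)_+,(t-\cdot)_+\}$ such that either $\mathbb E\phi(K)$ is negligible or*

$$\mathbb E\phi(K^\circ)\ge(1+1/n)\,\mathbb E\phi(K).$$

*Proof.* Complementing the rows and reflecting $U$ sends $(K,K^\circ,t)$ to $(R-K,R-K^\circ,R-t)$. This exchanges the two choices of $\phi$ and preserves exceptionality. Put $V=\sum_kv_k$ and $\mu=\mathbb EK$.

**Case $V\ge L$.** By the symmetry, assume $t\ge\mu$. Take $\gamma_k=v_k/2$.

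Chatterjee (2007, Proposition 1.1) proves that a statistic $Y=\sum_kc_{k,\sigma(k)}$ with entries in $[0,1]$ satisfies

$$\Pr(|Y-\mathbb EY|\ge u)\le2\exp\{-u^2/(4\mathbb EY+2u)\}.$$

Apply this to the successes in rows with $a_k\le1/2$, and to the failures in the other rows. We obtain

$$\Pr(|K-\mu|\ge2u)\le4\exp\{-u^2/(4V+2u)\}.$$

If $t>\mu+V/4$, this makes $\mathbb E(K-t)_+$ negligible. Otherwise it gives $\mathbb E(K-t)_+=O(\sqrt V)$. In that case, note that the conditional mean of $K^\circ$ on $\{U<1/\Lambda\}$ is at least $\mu+V/2$. Jensen's inequality gives $\mathbb E(K^\circ-t)_+\ge V/(4\Lambda)$, which suffices.

**Case $V<L$.** There are $r<L^2$ middle rows. Write

$$K-t=W+S^+-S^--\tau.$$

Here $W$ counts middle successes, $S^+$ counts low successes, $S^-$ counts high failures, and $\tau$ is $t$ minus the number of high rows. Put $s_\pm=\mathbb ES^\pm<L$.

Let $P_\theta$ and $\mathbb E_\theta$ refer to independent middle rows with success probabilities $a_k+\theta$. By the symmetry, assume

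$$P_0(W<\tau)\ge P_0(W>\tau).\tag{7}$$

If $\tau\le0$, then (7) forces $r=\tau=0$, which is the exceptional case. Hence $\tau\ge1$.

*Step 1: conditioning on the middle rows.* Every middle row has at least $n/L$ zeros and at least $n/L$ ones. Reveal their columns one at a time. Each conditional success or failure probability differs from its unconditional value by a factor $1+O(rL/n)$. Thus every pattern $\omega$ of middle successes satisfies

$$\Pr(\omega)=(1+O(\varepsilon))P_0(\omega).\tag{8}$$

The same estimate holds conditionally on the column of any one nonmiddle row. Bayes' rule therefore gives $\mathbb E[S^\pm\mid\omega]=(1+O(\varepsilon))s_\pm$.

Given the middle columns, any $j$ specified low rows all succeed with probability at most

$$\frac{\prod_knv_k}{(n-r)(n-r-1)\cdots(n-r-j+1)}\le\prod_k3v_k,$$

because the denominator is at least $((n-r)/e)^j$. The same bound holds for high failures. So Lemma 2 applies to each of $S^\pm$ given $\omega$. Denote the resulting sequences by $u_j^\pm$. They do not depend on $\omega$, and $u_0^\pm=s_\pm$.

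*Step 2: an upper bound for $K$.* For every integer $w$,

$$(w+S^+-S^--\tau)_+\le(w-\tau)_++\big(S^+-(\tau-w)_+\big)_++\big(S^--(w-\tau)_+\big)_+-S^-.\tag{9}$$

Equality holds when $S^+S^-=0$. Both statements follow by separating $w\le\tau$ from $w>\tau$. Define

$$f(w)=u^+_{(\tau-w)_+},\qquad h(w)=u^-_{(w-\tau)_+}-s_-,\qquad G(w)=(w-\tau)_++f(w)+h(w).$$

Then $f$ is nondecreasing and $h$ is nonincreasing. Since $s_--j/\Lambda\le u_j^-\le s_-$, we have $0\le G\le2L^2$ on $\{0,\dots,r\}$.

By (9) and Step 1, the conditional expectation of $(K-t)_+$, given a pattern with $w$ successes, is at most

$$\begin{cases}(1-L^{-2})G(w)&w<\tau,\\ (1+O(\varepsilon))s_+&w=\tau,\\ G(w)+O(\varepsilon L)&w>\tau.\end{cases}$$

Put

$$A=\mathbb E_0[G(W);W<\tau],\qquad B=s_+P_0(W=\tau),\qquad D=2L^2P_0(W>\tau).$$

Since $G(\tau)=s_+$, we have $\mathbb E_0G(W)\le A+B+D$. Averaging with (8) gives

$$\mathbb E(K-t)_+\le\mathbb E_0G(W)-L^{-2}A+O(\varepsilon)(A+B+D).\tag{10}$$

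*Step 3: a lower bound for $K^\circ$.* Take every tilt equal to $\gamma=L^{-4}$. Equality holds in (9) in the reference model, so

$$\mathbb E(K^\circ-t)_+=\tfrac12(\mathbb E_\gamma+\mathbb E_{-\gamma})(W-\tau)_++\mathbb E_\gamma f(W)+\mathbb E_{-\gamma}h(W).\tag{11}$$

We compare each term with its value at $\gamma=0$. For $|\theta|\le\gamma$, every pattern has $P_\theta(\omega)\ge(1-L^{-3})^rP_0(\omega)\ge P_0(\omega)/2$. Subscripts on $W$ below indicate omitted rows.

For the first term, $\tau\ge1$ gives

$$\frac{d^2}{d\theta^2}\mathbb E_\theta(W-\tau)_+=\sum_{k\ne l}P_\theta(W_{-k,-l}=\tau-1)\ge2P_\theta(W=\tau+1)\ge P_0(W=\tau+1).$$

A sum of independent Bernoulli variables is unimodal. Its mass at $\tau+1$ is therefore at least every mass to its left or at least every mass to its right. By (7), in either case

$$P_0(W=\tau+1)\ge P_0(W>\tau)/(r+1)\ge D/(4L^4).$$

The first term of (11) thus gains at least $D/(8L^{12})$.

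For the second term,

$$f(\tau)-f(\tau-1)=u_0^+-u_1^+\ge\frac{1-e^{-\Lambda s_+}}\Lambda\ge\frac{s_+}{1+\Lambda s_+}\ge\frac{s_+}{L^2},$$

and

$$\frac d{d\theta}P_\theta(W\ge\tau)=\sum_kP_\theta(W_{-k}=\tau-1)\ge\tfrac12P_0(W=\tau).$$

All other increments of $f$ are nonnegative, so this term gains at least $B/(2L^6)$. The third term does not decrease, because $h$ is nonincreasing.

Subtracting (10) and using $\varepsilon=L^{-95}$, we get

$$\mathbb E(K^\circ-t)_+-\mathbb E(K-t)_+\ge L^{-13}(A+B+D).$$

Finally, (10) gives $\mathbb E(K-t)_+\le2(A+B+D)$, and $2L^{13}\le n$. ∎

**Completion of the proof.** Put $\eta=e^{-\sqrt L}$. Let $\Phi$ be the winner rounding with probability $\eta$ and the loser rounding with probability $\eta$. Otherwise let it be the version of $\Psi$ that satisfies (5). Then $\Phi$ is a rounding and satisfies (5).

Suppose first that $(M,t)$ is not exceptional, and take $\phi$ from Lemma 3. The events $K_\Phi=R$ and $K_\Phi=0$ each have probability at least $\eta/n$, so $\mathbb E\phi(K_\Phi)\ge\eta/n$. This settles the case $\mathbb E\phi(K)\le\eta/n$, which includes the negligible alternative. Otherwise Lemmas 1 and 3 give

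$$\mathbb E\phi(K_\Phi)\ge(1-2\eta)\{(1+1/n)\mathbb E\phi(K)-O(e^{-cL})\}\ge\mathbb E\phi(K).$$

The last step uses $\eta=o(1/n)$ and $e^{-cL}=o(\eta/n^2)$.

Now suppose that $(M,t)$ is exceptional. Since $1\le t\le R-1$, both low and high rows exist. With $S^\pm$ and $s_+$ defined as before,

$$\mathbb E(K-t)_+=s_+-\mathbb E\min(S^+,S^-),\qquad\mathbb E(K^\circ-t)_+=s_+.\tag{12}$$

If all low rows have sum $1$ and all high rows have sum $n-1$, then (5) gives $\mathbb E(K_\Phi-t)_+=s_+$, and (2) follows.

Otherwise, choose a low row and a high row such that the ones of the first and the zeros of the second are not both singletons. By (6), the first succeeds and the second fails with probability at least $n^{-2}$. Hence, using $s_+\le n$,

$$\mathbb E(K-t)_+\le s_+-n^{-2}\le(1-2\eta)\{s_+-O(e^{-cL})\}\le\mathbb E(K_\Phi-t)_+.$$

This proves Theorem 2. ∎

### A.5 Proof of Theorem 3

For large $n$, Lemma 3 and (12) show that every test and threshold admit tilts with

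$$\mathbb E(K-t)_+\le\mathbb E(K^\circ-t)_++O(e^{-cL}).$$

These statements involve only $M$, so the number of labels is irrelevant. By Lemma 1, $\Psi$ satisfies (2) up to a negligible error for every $q$.

Apply $\Psi$ to all $n$ agents of an optimal profile, as in (4). By (3), the expected loss is at most that error times

$$\sum_{t=1}^{n-1}\Delta^2g(t-1)=\Delta g(n-1)-\Delta g(0).$$

Some realization loses no more than the expectation. For bounded $n$, any rounding satisfies (2) up to an error of $n$, which is absorbed into $C$. ∎

### A.6 Proof of Theorem 4

If $\ell\le n/2$, splitting the agents as evenly as possible between the two constants always succeeds.

Let $\ell>n/2$. Shared rules attain both claimed values, so we need only the upper bound. We may assume $\bar p=1-p>0$. As in Anonymous (2027), monotonicity lets us replace every agent who reverses the signal by one who follows it.

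In a sequence of independent signals, let $F(i,j)$ be the probability that $i$ errors occur before $j$ correct signals. For $i,j\ge1$, set $F(0,j)=1$ and $F(i,0)=0$. The negative binomial formula gives

$$F(i-1,j)-F(i,j)=\binom{i+j-2}{i-1}\bar p^{\,i-1}p^j,\qquad F(i,j)-F(i,j-1)=\binom{i+j-2}{i-1}\bar p^{\,i}p^{j-1}.\tag{13}$$

For $2\le i\le j$, it follows that

$$F(i-1,j-1)-F(i,j)=\binom{i+j-2}{i-1}\bar p^{\,i-1}p^{j-1}\Big(\frac{j-1}{i+j-2}-\bar p\Big)\ge0.\tag{14}$$

Next fix $1\le i\le j$, and put $T(s)=F(i-s,j)+F(i,j-s)$ for $0\le s\le i$. By (13), $T(s+1)-T(s)$ is a difference of two positive terms with ratio

$$(p/\bar p)^{s+1}\prod_{k=1}^s\frac{i-k}{j-k}\qquad(0\le s<i).$$

This ratio starts at a value of at least one. It is log-concave in $s$, since $(i-k)/(j-k)$ is nonincreasing in $k$. Hence $T$ first rises and then falls, and

$$T(s)\ge\min\{T(0),T(i)\}\ge\min\{2F(i,j),1\}.\tag{15}$$

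Put $e=n-\ell+1\le\ell$, the number of errors that defeats the team. Suppose $b$ agents use one constant and $c\le b$ use the other. If $b\ge e$, the team surely fails in one state, so its value is at most $1/2$. Otherwise its failure probability is

$$\tfrac12\{F(e-b,\ell-c)+F(e-c,\ell-b)\}\ge\min\{F(e-c,\ell-c),\tfrac12\}\ge\min\{F(e,\ell),\tfrac12\},$$

by (15) and then (14). Since $F(e,\ell)=1-B_g(p)$, the theorem follows. ∎

## B LIMITATIONS

The constant $n_0$ produced by this proof is astronomically large, and the exponent $1/100$ is not optimized. Exact closure for $4\le q\le n<n_0$ remains open. Proposition 1, the necessity of convexity, the cases $q\le3$, and Theorem 4 do not depend on $n_0$. All results concern one-stage decisions, in which actions do not affect the signals.
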